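\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\MH}{{\mathcal H}}
\newcommand{\fg}[1]{f_{\Delta(n,#1)}}

\title[Polynomial optimization over the simplex and consecutive grids]{A short error analysis for polynomial optimization over the simplex based on consecutive grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Polynomial optimization over the simplex, Grid search, Markov's inequality}
\subjclass[2020]{90C26, 90C30, 41A17}

\begin{document}

\begin{abstract}
The minimum of a polynomial of degree $d$ over the standard simplex can be approximated by its minimum over the grid of points with denominator $r$. De Klerk, Laurent and Sun showed that the relative error is $O(m/r^2)$ when some global minimizer has denominator $m$, with a constant depending only on $d$. We give a short proof of this result and of the comparison between two grids on which it rests. The proof passes from denominator $r+1$ to denominator $r$, a step that is governed by a single univariate polynomial. It recovers their sharp comparison for quadratic polynomials, and in general it replaces a constant larger than $d^d$ by $d^2(d-1)^2$.
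\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Let $\MH_{n,d}$ be the space of real homogeneous polynomials of degree $d$ in $n$ variables. For $f\in\MH_{n,d}$, we are interested in the minimum of $f$ over the standard simplex
\[
\Delta_n:=\Big\{x\in\oR^n_+:\sum_{i=1}^n x_i=1\Big\}.
\]
We write
\[
\underline f:=\min_{x\in\Delta_n}f(x),\qquad
\overline f:=\max_{x\in\Delta_n}f(x),\qquad
R:=\overline f-\underline f .
\]
An upper bound on $\underline f$ is obtained by searching the regular grid with denominator $r\ge1$:
\[
\fg{r}:=\min_{x\in\Delta(n,r)}f(x),\qquad\text{where }\ \Delta(n,r):=\{x\in\Delta_n: rx\in\oN^n\}.
\]
This bound is exact for linear $f$, so we take $d\ge2$ throughout.

\subsection*{Complexity and approximation results}
By a theorem of Motzkin and Straus \cite{MS65}, computing $\underline f$ is NP-hard already for $d=2$. Grid search nevertheless gives a polynomial time approximation scheme in each fixed degree. Bomze and de Klerk \cite{BK02} proved that $\fg{r}-\underline f\le R/r$ for $d=2$, and De Klerk, Laurent and Parrilo \cite{KLP06} proved that
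\begin{equation}\label{eqklp}
\fg{r}-\underline f\le\Big(1-\frac{r^{\underline d}}{r^d}\Big)\binom{2d-1}{d}d^d\,R
\end{equation}
in general, where $r^{\underline d}:=r(r-1)\cdots(r-d+1)$. Probabilistic proofs, based on sampling with replacement, are given in \cite{Nes03} for $d=2$ and in \cite{KLS13} for all $d$. See \cite{BCCF26} for a recent extension of this approach to several polynomials at once.

For a given $f$ the convergence is faster. The next two theorems are the main results of De Klerk, Laurent and Sun \cite{KLS15}, which we cite with the numbering of the arXiv version.

\begin{theorem}[{\cite[Theorems 2.1 and 2.2]{KLS15}}]\label{thmA}
Let $f\in\MH_{n,2}$.
\begin{itemize}
\item[(i)] If $1\le r\le m$ and $m\ge2$, then
\[
\fg{r}-\fg{m}\le\frac{m-r}{r(m-1)}\,R.
\]
\item[(ii)] If $\Delta(n,m)$ contains a global minimizer of $f$, then $\fg{r}-\underline f\le mR/r^2$ for all $r\ge1$.
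\end{itemize}
\end{theorem}

\begin{theorem}[{\cite[Theorem 4.1, Corollary 4.1 and its proof]{KLS15}}]\label{thmB}
Let $f\in\MH_{n,d}$.
\begin{itemize}
\item[(i)] If $1\le r\le m$ and $m\ge d$, then
\[
\fg{r}-\fg{m}\le\Big(1-\frac{r^{\underline d}\,m^d}{r^d\,m^{\underline d}}\Big)\binom{2d-1}{d}d^d\,R.
\]
\item[(ii)] If $\Delta(n,m)$ contains a global minimizer of $f$, then $\fg{r}-\underline f\le C_d\,mR/r^2$ for all $r\ge1$, where $C_d$ depends only on $d$.
\end{itemize}
\end{theorem}

The proof in \cite{KLS15} expresses the moments of the multivariate hypergeometric distribution through Stirling numbers, and then applies a bound from \cite{KLP06} on the range of the Bernstein coefficients of $f$. It yields $C_d=(d-1)(d!-1)d^{2d-1}\binom{2d-1}{d}$, as recorded in \cite[Theorem 4]{KLSV17}.

De Klerk, Laurent, Sun and Vera \cite{KLSV17} later obtained the rate $O(1/r^2)$ without assuming a rational minimizer, by combining a rounding lemma, the KKT conditions and Taylor's theorem. Their argument is short, but it does not give the two theorems above. The constant in \cite[Theorem 5]{KLSV17} involves the coefficients of $f$ instead of $R$. The bound in terms of $R$ in \cite[Theorem 7]{KLSV17} again relies on Bernstein coefficients and, as the authors point out, it gives $m^2/r^2$ instead of $m/r^2$. Neither result compares two grids.

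\subsection*{Contribution of this paper}
We derive Theorems \ref{thmA} and \ref{thmB} from one elementary observation about consecutive grids, Lemma \ref{lemstep} below. It shows that
\[
\fg{r}-\fg{r+1}\le\frac{c_d}{(r+1)^2}\,R,\qquad\text{where }\ c_d:=d^2(d-1)^2,
\]
and Theorem \ref{thmB} follows by summation, with smaller constants. No moment formulas, Bernstein coefficients or optimality conditions are needed. The only result we quote is Markov's inequality in one variable. It serves only to give the constant a numerical value (see Remark \ref{remmarkov}), and it is not needed for Theorem \ref{thmA}.

The ingredients have precedents. We remove one ball at a time from a box, and repeating this step at random produces the hypergeometric distribution of \cite{KLS15}. The choice of distribution is thus due to those authors, and what changes is the analysis. The cancellation of the linear term in a leave-one-out average is familiar from the jackknife \cite{Que56}. Markov's inequality has been used to bound discretization errors in terms of the range by Piazzon and Vianello \cite{PV19} and by Hildebrand \cite{Hil26}, whose Lemma 2.5 is a second order estimate along a line through a minimizer. Here we apply it to an average over $n$ lines, which is stationary at an arbitrary grid point and gives a bound independent of $n$.

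\subsection*{Removing one ball}
View a point $x\in\Delta(n,r+1)$ as a box with $r+1$ balls, of which $(r+1)x_i$ have color $i$. Removing a ball of color $i$ moves $x$ directly away from the vertex $e_i$. We average $f$ over the lines joining $x$ to the vertices.

\begin{lemma}\label{lemstep}
Let $f\in\MH_{n,d}$, let $r\ge1$, and let $x$ minimize $f$ over $\Delta(n,r+1)$. The univariate polynomial
\begin{equation}\label{eqg}
g(t):=\sum_{i=1}^n x_i\,f\big(x+t(e_i-x)\big)
\end{equation}
has degree at most $d$ and satisfies:
\begin{itemize}
\item[(i)] $g(0)=\fg{r+1}$ and $g'(0)=0$;
\item[(ii)] $g(-1/r)\ge\fg{r}$;
\item[(iii)] $\underline f\le g(t)\le\overline f$ for all $t\in[-1/r,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $g(0)=f(x)$ and $g'(0)=\nabla f(x)^T\sum_i x_i(e_i-x)=0$, which is (i). Only the indices with $x_i>0$ contribute to (\ref{eqg}). For such an index, the point $x+t(e_i-x)$ equals
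\[
\frac{(r+1)x-e_i}{r}\in\Delta(n,r)\quad\text{at } t=-1/r,\qquad\text{and}\qquad e_i\quad\text{at } t=1.
\]
By convexity it lies in $\Delta_n$ for all $t$ in between. As the weights $x_i$ sum to one, (ii) and (iii) follow.
\end{proof}

\subsection*{Markov's inequality}
In Section \ref{secgeneral} we use the following classical inequality of A.~A.~Markov.

\begin{theorem}[{see \cite[Theorem 5.1.8]{BE95}}]\label{thmmarkov}
If $p$ is a real univariate polynomial of degree at most $d$ and $J$ is a closed interval of length $\ell>0$, then
\[
\max_J|p'|\le\frac{2d^2}{\ell}\max_J|p|.
\]
\end{theorem}

\subsection*{Notation}
The set $\oN$ includes $0$, the letters $r,m,k$ stand for integers, and $e_1,\dots,e_n$ are the vertices of $\Delta_n$. Minimizers are called global when they minimize $f$ over $\Delta_n$. A polynomial is \emph{square-free} if it has degree at most one in each variable.

\subsection*{Structure}
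Theorem \ref{thmA} is proved in Section \ref{secquad} and Theorem \ref{thmB} in Section \ref{secgeneral}, each directly from Lemma \ref{lemstep}. The remaining material is not needed for these proofs. Section \ref{seccubic} and Appendix \ref{appcubic} recover the special bounds of \cite{KLS15} for cubic and square-free polynomials. Appendix \ref{appsupport} treats minimizers that need not be rational.

\section{Standard quadratic optimization}\label{secquad}

For quadratic $f$, the comparison of consecutive grids takes the following form.

\begin{theorem}\label{thmquadstep}
For $f\in\MH_{n,2}$ and $r\ge1$, one has
\[
\fg{r}-\fg{r+1}\le\frac{\overline f-\fg{r+1}}{r^2}.
\]
\end{theorem}

\begin{proof}
The polynomial $g$ of Lemma \ref{lemstep} has degree at most two and no linear term, so $g(t)-g(0)=t^2(g(1)-g(0))$. Set $t=-1/r$ and use $g(1)\le\overline f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
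(i) Theorem \ref{thmquadstep} says that $\overline f-\fg{k}\ge(1-1/k^2)(\overline f-\fg{k+1})$. We apply this for $k=r,\dots,m-1$. Since
\[
\prod_{k=r}^{m-1}\frac{(k-1)(k+1)}{k^2}=\frac{(r-1)m}{r(m-1)}=1-\frac{m-r}{r(m-1)},
\]
we obtain $\fg{r}-\fg{m}\le\frac{m-r}{r(m-1)}(\overline f-\fg{m})$, and the last factor is at most $R$.

(ii) Let $M$ be the least multiple of $m$ with $M\ge r$. Then $\fg{M}=\underline f$, because $\Delta(n,m)\subseteq\Delta(n,M)$. There are at most $m-1$ steps from $M$ down to $r$, and by Theorem \ref{thmquadstep} each of them increases the grid minimum by at most $R/r^2$.
\end{proof}

A quadratic $f$ with integer coefficients has a rational global minimizer \cite{Vav90}, so the rate $O(1/r^2)$ holds for every such $f$. The standard example shows that a single step cannot be improved.

\begin{example}[{cf.\ \cite[Example 2]{KLS13}}]\label{exsquares}
Let $f=\sum_{i=1}^n x_i^2$. Then $\overline f=1$, $\underline f=1/n$, and $\fg{r}=1/r$ for $r\le n$. For $r<n$, both sides of the inequality in Theorem \ref{thmquadstep} equal $\frac1{r(r+1)}$.
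\end{example}

\section{Cubic and square-free polynomial optimization}\label{seccubic}

For cubic and for square-free polynomials, $g$ can also be written down explicitly. This gives the sharper estimates that \cite{KLS15} obtains for these two classes. The computations are in Appendix \ref{appcubic}.

\begin{theorem}[{\cite[Theorem 3.2]{KLS15}}]\label{thmcubic}
Let $f\in\MH_{n,d}$, $1\le r\le m$ and $m\ge d$.
\begin{itemize}
\item[(i)] If $d=3$, then
\[
\fg{r}-\fg{m}\le\frac{(m-r)(4mr-2m-2r)}{r^2(m-1)(m-2)}\,R.
\]
\item[(ii)] If $f$ is square-free, then
\[
\fg{r}-\fg{m}\le\Big(1-\frac{r^{\underline d}\,m^d}{r^d\,m^{\underline d}}\Big)R.
\]
\end{itemize}
\end{theorem}

\section{General fixed-degree polynomial optimization}\label{secgeneral}

We now prove the following stronger form of Theorem \ref{thmB}(i). Recall that $c_d=d^2(d-1)^2$.

\begin{theorem}\label{thmmain}
For $f\in\MH_{n,d}$ and $1\le r\le m$, one has
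\[
\fg{r}-\fg{m}\le c_d\Big(\frac1r-\frac1m\Big)R.
\]
\end{theorem}

The identity $g(t)-g(0)=t^2(g(1)-g(0))$ of the quadratic case is replaced by an inequality.

\begin{lemma}\label{lemtaylor}
Let $J$ be a closed interval of length $\ell>0$ containing $0$. Let $g$ be a real polynomial of degree at most $d$ with $g'(0)=0$, whose values on $J$ lie in an interval of length $W$. Then
\[
g(t)-g(0)\le c_d\,W\,t^2/\ell^2\qquad\text{for all } t\in J.
\]
\end{lemma}

\begin{proof}
After subtracting a constant, $|g|\le W/2$ on $J$. Theorem \ref{thmmarkov}, applied to $g$ and then to $g'$, gives $|g''|\le 2c_dW/\ell^2$ on $J$. Now use Taylor's formula at $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Let $k\ge1$ and take $g$ from Lemma \ref{lemstep}, with $k$ in place of $r$. Lemma \ref{lemtaylor} applies with $J=[-1/k,1]$, $\ell=(k+1)/k$ and $W=R$, and gives
\[
\fg{k}-\fg{k+1}\le g(-1/k)-g(0)\le\frac{c_dR}{(k+1)^2}\le c_d\Big(\frac1k-\frac1{k+1}\Big)R.
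\]
Sum over $k=r,\dots,m-1$.
\end{proof}

\begin{corollary}\label{corrate}
Let $f\in\MH_{n,d}$ have a global minimizer in $\Delta(n,m)$. Then, for all $r\ge1$,
\[
\fg{r}-\underline f\le c_d\,\frac{m-1}{r^2}\,R.
\]
\end{corollary}

\begin{proof}
Let $M$ be the least multiple of $m$ with $M\ge r$. Then $\fg{M}=\underline f$ and $\frac1r-\frac1M=\frac{M-r}{rM}\le\frac{m-1}{r^2}$. Apply Theorem \ref{thmmain} to $r$ and $M$.
\end{proof}

It remains to compare our constants with those of \cite{KLS15}.

\begin{proof}[Proof of Theorem \ref{thmB}]
Part (ii) is Corollary \ref{corrate}. For part (i), we have $c_d\le\binom{2d-1}{d}d^d$: this reads $4\le12$ for $d=2$ and $36\le270$ for $d=3$, while $c_d\le d^4\le d^d$ for $d\ge4$. Moreover,
\[
1-\frac{r^{\underline d}\,m^d}{r^d\,m^{\underline d}}
=1-\prod_{j=1}^{d-1}\frac{1-j/r}{1-j/m}
\ \ge\ 1-\frac{1-1/r}{1-1/m}\ \ge\ \frac1r-\frac1m,
\]
because the product vanishes if $r<d$, and all its factors lie in $[0,1]$ if $r\ge d$. So (i) follows from Theorem \ref{thmmain}.
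\end{proof}

\begin{remark}\label{remmarkov}
Theorem \ref{thmB}(ii) does not require Markov's inequality. The univariate polynomials of degree at most $d$ form a finite-dimensional space, so they satisfy $\max_{[-1,1]}|p''|\le K_d\max_{[0,1]}|p|$ for some constant $K_d$. Taking $p=g-\underline f$ in the setting of Lemma \ref{lemstep} gives $\fg{r}-\fg{r+1}\le K_dR/(2r^2)$. One then adds at most $m-1$ such steps, as in Section \ref{secquad}.
\end{remark}

A variant of the one-ball step, proved in Appendix \ref{appsupport}, replaces the denominator of a minimizer by the size of its support. The rate $O(1/r^2)$ for irrational minimizers is due to \cite{KLSV17}. The point here is that the bound is linear in the support size and depends on $f$ otherwise only through $d$ and $R$.

\begin{theorem}\label{thmsupport}
Let $f\in\MH_{n,d}$ have a global minimizer with $s$ nonzero coordinates. Then, for all $r\ge1$,
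\[
\fg{r}-\underline f\le 2c_d\,\frac{s-1}{r^2}\,R.
\]
For $d=2$, the factor $2c_d$ may be replaced by $1$.
\end{theorem}

\section{Concluding remarks}

Since $\fg{m}\to\underline f$ as $m\to\infty$, Theorem \ref{thmmain} also gives
\[
\fg{r}-\underline f\le\frac{d^2(d-1)^2}{r}\,R
\]
for every $f\in\MH_{n,d}$. This implies (\ref{eqklp}), and shows that a denominator of order $d^4/\varepsilon$ suffices for relative accuracy $\varepsilon$ in any dimension.

The dependence on $m$ and $s$ cannot be better than linear. In Example \ref{exsquares} with $n=2r$, one has $m=s=2r$ and the relative error is $\frac1{2r-1}>\frac{m}{4r^2}$. On the other hand, we do not know the optimal growth in $d$ of the constant in Theorem \ref{thmmain}.

\appendix

\section{}\label{appcubic}

We prove Theorem \ref{thmcubic}. Put $\pi_k:=k^{\underline d}/k^d$, which is nondecreasing in $k\ge1$. For $k\ge d-1$, put
\[
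\lambda_k:=\frac{\pi_k}{\pi_{k+1}}=\frac{(k+1)^{d-1}(k+1-d)}{k^d}\in[0,1].
\]
For $r\ge d-1$ we have $\Lambda:=\pi_r/\pi_m=\lambda_r\cdots\lambda_{m-1}\in[0,1]$. Below, $x$ and $g$ are as in Lemma \ref{lemstep}, with $k$ in place of $r$.

\medskip
(i) For $r=1$ the claimed bound is at least $R$, so let $r\ge2$. Write $f(x)=F(x,x,x)$ with $F$ symmetric and trilinear. As in \cite{KLP06,KLS15}, we use the values of $f$ at the vertices and at the midpoints of the edges. Set
\[
A:=\sum_i x_if(e_i),\qquad
B:=\sum_{i,j}x_ix_j\,f\Big(\frac{e_i+e_j}2\Big),\qquad
S:=\sum_i x_iF(x,e_i,e_i).
\]
Then $A\ge\underline f$, $B\le\overline f$ and $8B=2A+6S$. Expanding (\ref{eqg}) and eliminating $S$, we find
\begin{align*}
g(t)&=(1-t)^2(1+2t)f(x)+3t^2(1-t)S+t^3A\\
&=(1-t)^2(1+2t)f(x)+4t^2(1-t)B-t^2(1-2t)A.
\end{align*}
The coefficients of $f(x)$, $B$ and $A$ in the last line sum to one. Let $u_k:=\fg{k}-\underline f$. Setting $t=-1/k$ with $k\ge2$ gives
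\[
u_k\le\lambda_ku_{k+1}+\frac{4(k+1)}{k^3}R.
\]
The numbers $v_k:=(4k-2)/k^2$ satisfy $v_k=\lambda_kv_{k+1}+4(k+1)/k^3$. Hence $u_k-v_kR\le\lambda_k(u_{k+1}-v_{k+1}R)$, and by iteration $u_r-v_rR\le\Lambda(u_m-v_mR)$. As $\Lambda u_m\le u_m$, we conclude that
\[
u_r-u_m\le(v_r-\Lambda v_m)R=\frac{(m-r)(4mr-2m-2r-2)}{r^2(m-1)(m-2)}\,R,
\]
which is slightly stronger than (i).

\medskip
(ii) For $r<d$ the claimed bound equals $R$, so let $r\ge d$. Since $f$ is homogeneous and affine in each variable,
\[
f\big((1-t)x+te_i\big)=(1-t)^df(x)+t(1-t)^{d-1}\partial_if(x).
\]
Euler's identity $\sum_i x_i\partial_if(x)=d\,f(x)$ then gives $g(t)=(1-t)^{d-1}(1+(d-1)t)f(x)$. At $t=-1/k$ we get $\fg{k}\le\lambda_k\fg{k+1}$, and therefore $\fg{r}\le\Lambda\fg{m}$. Finally $\overline f\ge f(e_1)=0$, so that
\[
\fg{r}-\fg{m}\le(1-\Lambda)(-\fg{m})\le(1-\Lambda)R.
\]
\qed

\section{}\label{appsupport}

We prove Theorem \ref{thmsupport}. The rounding is that of residual resampling \cite{LC98}, analyzed one summand at a time as in Lindeberg's replacement method.

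If $s=1$, the minimizer $x^*$ lies in every grid. If $s\ge2$ and $r=1$, the claimed bound is at least $R$. So let $r\ge2$. Splitting the coordinates of $rx^*$ into integer and fractional parts, we write
\[
rx^*=a+ky,\qquad a\in\oN^n,\quad y\in\Delta_n.
\]
Here $k$ is the sum of the fractional parts. It is an integer, and $0\le k\le s-1$. Say that $z\in\Delta_n$ has \emph{type} $j\in\oN$ if $rz-jy\in\oN^n$. Then $x^*$ has type $k$, and the points of type $0$ form $\Delta(n,r)$. It suffices to show that the type can be lowered by one while increasing $f$ by at most $2c_dR/r^2$, or by at most $R/r^2$ if $d=2$.

Let $z$ have type $j\ge1$. Then $p:=(rz-y)/(r-1)$ lies in $\Delta_n$, and each of the points $z^{(i)}:=((r-1)p+e_i)/r$ has type $j-1$. Consider
\[
h(t):=\sum_{i=1}^n y_i\,f\big((1-t)p+te_i\big)-f\big((1-t)p+ty\big).
\]
We have $h(0)=0$, and $h'(0)=0$ because $\sum_i y_ie_i=y$. Also $|h|\le R$ on $[0,1]$. Lemma \ref{lemtaylor} with $J=[0,1]$ and $W=2R$ gives
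\[
\sum_{i=1}^n y_if(z^{(i)})-f(z)=h(1/r)\le\frac{2c_dR}{r^2}.
\]
If $d=2$, then $h(1/r)=h(1)/r^2\le R/r^2$. In either case, one of the points $z^{(i)}$ is as required.
\qed

\end{document}
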